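# A sharp differentiability threshold near rest for the control of three-dimensional shear-thickening flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of an incompressible shear-thickening fluid that starts from rest in a bounded three-dimensional domain. The stress is smooth and has growth exponent $p\ge 11/5$. The controls belong to a space $F^s$ of functions with $1+s$ derivatives in time and $s$ derivatives in space. For planar flow with $p<4$, the control-to-state mapping is known to be Fréchet differentiable on $F^s$ for every $s>0$. We prove that in three dimensions, for $0\le s<1/\sqrt2$, it fails to be directionally differentiable on a dense subset of $F^s$, even as a mapping into distributions. For $s>1/\sqrt2$ it is smooth near the zero control. The failure also occurs at controls that are infinitely differentiable in time.

**Key words.** Optimal control, non-Newtonian fluids, control-to-state mapping, directional differentiability, linearized equation.

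**Mathematics Subject Classification:** Primary 76D55, Secondary 49K20, 49J52, 76A05

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain of class $C^3$, and let $Q=\Omega\times(0,T)$. We study the mapping $S:f\mapsto u$ defined by

$$
\begin{aligned}
u_t-\operatorname{div}\sigma(\mathrm Du)+(u\cdot\nabla)u+\nabla\pi&=f&&\text{in }Q,\\
\operatorname{div}u&=0&&\text{in }Q,\\
u&=0&&\text{on }\partial\Omega\times(0,T),\\
u(0)&=0&&\text{in }\Omega.
\end{aligned}\tag{1.1}
$$

Here $\mathrm Du$ is the symmetric gradient. The stress $\sigma$ satisfies Assumption 1 below, the standard example being $\sigma(D)=(1+|D|^2)^{(p-2)/2}D$ with $p\ge 11/5$. The derivative of $S$ is the basis of the adjoint calculus for tracking functionals such as

$$
J(f)=\frac12\|S(f)-u_d\|_{L^2(Q)}^2+\frac\gamma2\|f\|_{F^s}^2 .\tag{1.2}
$$

The space $F^s$ consists of the functions in $H^{1+s}(0,T;L^2)\cap L^2(0,T;H^s)$ that keep this regularity when extended by zero to negative times.

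This setting is due to Wachsmuth and Roubíček [17]. For planar flow with $2\le p<4$, they proved that $S$ is Fréchet differentiable on $F^s$ for every $s>0$, and they derived optimality conditions of first and second order. Their argument rests on Kaplický's bound for the velocity gradient [10]. In [17, Section 5.2] they suggested that differentiability fails in three dimensions. Arada [1] later obtained necessary conditions for unsteady shear-thickening flow by an approximation procedure that bypasses this question. For stationary problems, Gâteaux differentiability results are due to Casas and Fernández [6] and Slawig [16].

We show that the expected difference between two and three dimensions does occur, and we locate it on the scale $F^s$.

* If $0\le s<1/\sqrt2$, there is a dense set of controls $f\in F^s$ at which the quotients $(S(f+\varepsilon h)-S(f))/\varepsilon$ have no distributional limit as $\varepsilon\downarrow0$, for some $h\in C_c^\infty(Q)$.
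* If $s>1/\sqrt2$, then $S$ is of class $C^\infty$ near $0\in F^s$.

More generally, for controls with $a\ge1$ derivatives in time and $b\ge0$ derivatives in space, the dividing line is $(2a-1)(2b-1)=1$. The first assertion is the main result. The second follows from maximal regularity, in the spirit of Bothe and Prüss [3], and shows that the threshold cannot be raised.

The proof uses the fact that a shear-thickening fluid is stiff where it is strongly sheared. A suitable state therefore acts on small perturbations like a mechanism made of bars and wheels. Our mechanism passes the energy of a perturbation along a sequence of shrinking wheels and back, almost without loss. Each wheel on the way contributes a change of sign. A perturbation of finite size $\varepsilon$ jams the mechanism at a depth depending on $\varepsilon$, so the sign of the response oscillates as $\varepsilon\downarrow0$.

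The main obstacle is the time regularity of the controls. A wheel of size $r$ must be served in a time shorter than $r^2$. A force of amplitude $r^{-1}$ that varies so quickly on a ball of radius $r$ is large in $H^1(0,T;L^2)$. We therefore confine all fast changes to regions of size about $r^N$, $N>2$, and connect these regions to the wheels by gear trains of fixed shape. Such trains have small norm in three dimensions.

Several ingredients have predecessors. Camar-Eddine and Seppecher [5] used media of high contrast to imitate trusses, and Milton and Seppecher [14] synthesized networks of springs and masses. Unbounded solutions of linear elliptic systems go back to De Giorgi [7]. Concentrating solutions of linear parabolic systems were constructed by Mooney [15], see also [2]. Zhikov [18] studied the non-uniqueness caused by irregular weights. Modulated Beltrami fields are used here in the form familiar from [8].

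Section 2 contains a comparison estimate and elementary facts about frameworks of bars. The singular state is constructed in Section 3. The two assertions above are proved in Theorems 4.2 and 4.3. Consequences for (1.2) and for the linearized equation follow in Corollary 4.4. Section 5 discusses the role of the dimension and the cases that remain open.

## 2 Notation and preliminary results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $p'=p/(p-1)$. The same symbols are used for spaces of scalar and vector-valued functions. The following assumption holds throughout.

**Assumption 1** *We have $p\ge11/5$ and $\sigma(D)=2\Phi'(|D|^2)D$ with $\Phi\in C^\infty([0,\infty))$. Every derivative of $\sigma$ grows at most polynomially. There are $C_1,C_2>0$ such that, for all symmetric matrices $D,E$,*

$$
\sigma'(D)E:E\ge C_1(1+|D|^2)^{\frac{p-2}2}|E|^2,\qquad |\sigma'(D)|\le C_2(1+|D|^2)^{\frac{p-2}2}.\tag{2.1}
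$$

For $a\ge1$ and $b\ge0$, let $F^{a,b}$ be the Hilbert space of functions on $Q$ whose extension by zero belongs to

$$H^a(-1,T;L^2(\Omega))\cap L^2(-1,T;H^b(\Omega)).$$

Thus $F^s=F^{1+s,s}$, and in this case $(2a-1)(2b-1)=4s^2-1$.

### 2.1 The state equation

Let $V_p$ be the space of divergence-free fields in $W_0^{1,p}(\Omega)$. A *weak solution* is a function $u\in L^p(0,T;V_p)$ with $u_t\in L^{p'}(0,T;V_p')$ and $u(0)=0$ that satisfies the momentum equation in $V_p'$. Weak solutions exist for all $f\in L^2(Q)$, see [11, 12]. Uniqueness is classical for $p\ge5/2$. For smaller $p$ and data with additional regularity we refer to [4]. We shall not need these uniqueness results: our statements hold for any choice of a weak solution $S(f)$.

The next lemma is our only tool for estimating difference quotients.

**Lemma 2.1** *Let $T'\le T$, $\varepsilon>0$ and $Q'=\Omega\times(0,T')$. Let $\bar u$ and $u$ be weak solutions on $(0,T')$ with forces $\bar f$ and $\bar f+\varepsilon h$, and assume $|\bar u|\le1$. Set*

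$$y=(u-\bar u)/\varepsilon,\qquad \omega=(1+|\mathrm D\bar u|)^{p-2},\qquad \omega_\varepsilon=\omega+|\varepsilon \mathrm Dy|^{p-2}.$$

*Let $z$ be smooth, divergence-free and compactly supported in $\Omega$, with $z(0)=0$ and $\varepsilon|\nabla z|\le1$. Suppose that*

$$z_t=h+\operatorname{div}(G+\hat G)+R\tag{2.2}$$

*with bounded symmetric tensor fields $G,\hat G$ and $R\in L^1(0,T';L^2)$. Then*

$$
\sup_{t\le T'}\|y-z\|^2+\int_{Q'}\omega_\varepsilon|\mathrm Dy|^2
\le C\int_{Q'}\Big(\omega|\mathrm Dz|^2+\frac{|G|^2}{\omega}+\varepsilon^{-\frac{p-2}{p-1}}|\hat G|^{p'}\Big)+C\|R\|_{L^1(L^2)}^2,\tag{2.3}
$$

*where $C$ depends only on $\sigma$, $\Omega$ and $T$.*

*Proof.* Put $\Xi=(\sigma(\mathrm Du)-\sigma(\mathrm D\bar u))/\varepsilon$. The integral $\int_0^1(1+|A+\xi B|)^{p-2}d\xi$ is comparable to $(1+|A|+|B|)^{p-2}$. Hence (2.1) gives

$$\Xi:\mathrm Dy\ge c\,\omega_\varepsilon|\mathrm Dy|^2,\qquad |\Xi|\le C\omega_\varepsilon|\mathrm Dy|.$$

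We test the equation for $e=y-z$ with $e$:

$$
\frac12\frac d{dt}\|e\|^2+\int_\Omega(\Xi-G-\hat G):\mathrm De
=\int_\Omega(\bar u\otimes y+y\otimes\bar u+\varepsilon y\otimes y):\nabla e-(R,e).
$$

Since $\int y\otimes y:\nabla y=0$, the integral on the right is at most $2\|y\|\|\nabla e\|+\|y\|^2$. The inequalities of Korn and Poincaré give $\|\nabla e\|\le C(\|\mathrm Dy\|+\|\mathrm Dz\|)$ and $\|y\|\le\|e\|+C\|\mathrm Dz\|$.

We apply Young's inequality with exponent $2$ and weight $\omega$ to $\omega|\mathrm Dy||\mathrm Dz|$ and to the terms containing $G$. We apply it with exponent $p$ and weight $\varepsilon^{p-2}$ to $\varepsilon^{p-2}|\mathrm Dy|^{p-1}|\mathrm Dz|$ and to the terms containing $\hat G$. Because $\varepsilon^{p-2}|\mathrm Dz|^p\le|\mathrm Dz|^2$, the result is

$$
\frac d{dt}\|e\|^2+c\int_\Omega\omega_\varepsilon|\mathrm Dy|^2\le C\|e\|^2+2\|R\|\|e\|
+C\int_\Omega\Big(\omega|\mathrm Dz|^2+\frac{|G|^2}\omega+\varepsilon^{-\frac{p-2}{p-1}}|\hat G|^{p'}\Big).
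$$

Gronwall's lemma gives (2.3). □

With $z=0$, $G=\hat G=0$ and $R=-h$ we obtain

$$\sup_t\|y\|^2+\int_{Q'}\omega_\varepsilon|\mathrm Dy|^2\le C\|h\|^2_{L^1(L^2)}.\tag{2.4}$$

In particular, a weak solution with $|\bar u|\le1$ is the only weak solution for its force.

### 2.2 Stresses carried by bars

A *bar* is a segment $[X,Y]\subset\mathbb R^3$. With a coefficient $\lambda\in\mathbb R$ it carries the stress

$$G=\lambda\,(Y-X)\otimes(Y-X)\int_0^1\delta_{X+\xi(Y-X)}\,d\xi,\qquad \operatorname{div}G=\lambda(Y-X)(\delta_X-\delta_Y).$$

A *load* is a compactly supported vector measure. It is *balanced* if it annihilates all rigid velocity fields. The divergence of a compactly supported symmetric stress has this property. Let $\phi_w$ be a standard radial mollifier of radius $w\le1$.

**Lemma 2.2** *All bars and loads below lie in a fixed bounded set.*

(i) *Let $\Gamma$ consist of four affinely independent points. Every balanced load $\Lambda$ is the divergence of a superposition of bar stresses with finite total coefficient. The bars join points of $\Gamma\cup\operatorname{supp}\Lambda$ to points of $\Gamma$.*

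(ii) *If $G$ is a superposition of bar stresses with bounded total coefficient, then $|G*\phi_w|\le Cw^{-2}$ and $\int|G*\phi_w|^2\le Cw^{-2}$.*

(iii) *If $cw\le w'\le w$ and $v\in\mathbb R^3$, then $v(\phi_w-\phi_{w'})$ is the divergence of a smooth symmetric tensor field supported in $\{|x|\le w\}$ and bounded by $C|v|w^{-2}$.*

*Proof.* (i) The vectors $g-x$, $g\in\Gamma$, span $\mathbb R^3$, uniformly for $x$ in a bounded set. Hence bars from $x$ to $\Gamma$ can produce any force at $x$. After integrating these stresses against $\Lambda$, we are left with a balanced load on $\Gamma$. Such loads form a space of dimension six, and the six edges of $\Gamma$ produce linearly independent elements of it.

(ii) A ball of radius $w$ meets a bar in length at most $2w$. This gives the first bound. The second follows because the $L^1$-norm is bounded.

(iii) Write $\phi_w-\phi_{w'}=\Delta\psi$ with $\psi$ smooth and radial. Then $\nabla\psi=0$ for $|x|\ge w$, and $|\nabla\psi|\le Cw^{-2}$. Take $v\otimes\nabla\psi+\nabla\psi\otimes v-(v\cdot\nabla\psi)I$. □

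### 2.3 Planar frameworks

We identify $\mathbb R^2$ with the plane $\Pi=\{x_3=0\}$. A *framework* consists of finitely many nodes in $\Pi$ and of bars between them that meet only at common endpoints. Some nodes are *pins*. A *motion* assigns velocities $v_X\in\mathbb R^2$ to the nodes, with $v_X=0$ at pins and $(v_X-v_Y)\cdot(X-Y)=0$ for each bar.

We use the principle of virtual work. If planar nodal forces do no work on any motion, then they are the divergence of bar stresses, up to forces at the pins. This is the statement that the range of a transposed matrix is the orthogonal complement of the kernel.

**Guides and links.** A *guide* for a vector $v\ne0$ at a node is a short bar, perpendicular to $v$, from this node to a pin of its own. It forces the velocity of the node to be a multiple of $v$.

Let $X\ne Y$ be nodes with guides for $v_X,v_Y\neq0$. Choose a point $Z$ close to their midpoint and off the line $XY$, such that $v_X\cdot(Z-X)\neq0$ and $v_Y\cdot(Z-Y)\ne0$. Determine $v_Z$ from

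$$v_Z\cdot(Z-X)=v_X\cdot(Z-X),\qquad v_Z\cdot(Z-Y)=v_Y\cdot(Z-Y).$$

Add the bars $[X,Z]$, $[Z,Y]$ and a guide for $v_Z$ at $Z$. We call the result a *link*. Its motions are exactly the multiples of $(v_X,v_Z,v_Y)$. Neither of the two new long bars is parallel to a guide at its ends, and they can be placed arbitrarily close to $[X,Y]$.

**Extension of a motion.** A motion extends to a smooth compactly supported planar field whose symmetric gradient vanishes on the bars. For later use, we allow a node to be a closed disc that moves with a rigid field $\rho_X$ and in which several bars end. For a point node, $\rho_X$ is the constant $v_X$. The condition for a bar is that $\rho_X$ and $\rho_Y$ have the same tangential component on it.

Choose cutoffs $\chi_X$, equal to $1$ near $X$, with disjoint supports close to $X$. Put $v^0=\sum\chi_X\rho_X$. For a given bar, take Cartesian coordinates $(y_1,y_2)$ in which it lies on $\{y_2=0\}$, and set

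$$v^{XY}=\big(c-y_2\varphi'(y_1),\ \varphi(y_1)\big).$$

The symmetric gradient of this field vanishes on the bar. Rigid fields have this form with $\varphi$ affine. We can therefore choose $c$ and $\varphi$ so that $v^{XY}=v^0$ near the parts of the bar that lie in its two nodes.

Let $\zeta_{XY}$ be a cutoff supported close to the bar and vanishing near all nodes and all other bars. We take it equal to $1$ near every point of the bar that has no neighbourhood on which $v^{XY}=v^0$. Then

$$v=\sum_X\chi_X\rho_X+\sum_{[X,Y]}\zeta_{XY}(v^{XY}-v^0)\tag{2.5}$$

is the required extension. It is linear in the motion, and each of its terms vanishes near the pins. For a smooth compact family of frameworks, all choices can be made smoothly in the parameter.

**Lifting to space.** Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(\xi)=\xi$ near $0$. For $\eta>0$ define

$$L_\eta v=\big(\psi'(x_3/\eta)\,v,\ -\eta\,\psi(x_3/\eta)\operatorname{div}v\big).\tag{2.6}$$

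This field is divergence-free and supported in $\{|x_3|<\eta\}$. Near $\Pi$ it equals $(v,-x_3\operatorname{div}v)$, independently of $\eta$. We may thus lift the terms of (2.5) with different values of $\eta$, and the symmetric gradient of the sum still vanishes on every bar. For fixed $v$ and $\eta\le1$ we have $|\nabla^jL_\eta v|\le C_j\eta^{-j}$ and $\|L_\eta v\|_{L^2}\le C\eta^{1/2}$.

## 3 Construction of a singular state

In this section $a\ge1$, $b\ge0$ and $(2a-1)(2b-1)<1$. Choose $N$ with

$$\max\{0,2b-1\}<\frac2N<\frac1{2a-1}.$$

Then $N>2$, and there are numbers $\theta_\pm$ close to $2/N$ such that

$$0<\theta_-<\frac2N<\theta_+<1,\qquad 2a\theta_+<1+\theta_-,\qquad 2b<1+\theta_-.\tag{3.1}$$

Fix a point $(x_*,t_*)\in Q$. We may assume $x_*=0$. The construction has *levels* $k\ge k_0$, where $k_0$ is a large even integer. Constants are independent of $k_0$ and of the indices $k,m,n$ below. We set

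$$\eta_k=k^{-4},\qquad w_k=\eta_k^5,\qquad \tau_k=w_k16^{-k},\qquad d_k=\big\lceil N\lfloor\sqrt k\rfloor^2\big\rceil .\tag{3.2}$$

The sequence $d_k$ is nondecreasing, and $Nk-2N\sqrt k\le d_k\le Nk+1$. In particular, $k<d_k\le k^2$ for $k\ge k_0$. Moreover,

$$d_{n+1}-d_n\ge\sqrt n\quad\text{if }n+1\text{ is a square.}\tag{3.3}$$

With $T_k=\sum_{j\ge k}\tau_j\le2\tau_k$ we define two time intervals of length $\tau_k$:

$$I_k^-=[t_*-T_k,\ t_*-T_{k+1}],\qquad I_k^+=[t_*+T_{k+1},\ t_*+T_k].$$

### 3.1 Three coupled amplitudes

At each level, three wheels will be subject to one moving linear constraint. The resulting dynamics is parallel transport on the sphere, and we use its holonomy.

**Lemma 3.1** *There is a smooth curve $\nu=(\nu_1,1,\nu_3):[0,1]\to\mathbb R^3$, equal to $e_2$ near both ends, with the following property. In each of the three cases below there is a smooth curve $q$, constant near both ends, with $|q|=1$ and $\nu\cdot q=0$, and there is $\lambda\in C_c^\infty(0,1)$, such that*

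(a) *$q'=\lambda\nu$, $\ q(0)=e_1$, $\ q(1)=e_3$;*

(b) *$q'=\lambda\nu$, $\ q(0)=e_3$, $\ q(1)=-e_1$;*

(c) *$q'=\lambda(\nu_1,1,0)$, $\ q_3\equiv0$, $\ q(0)=q(1)=e_1$.*

*Proof.* Let $q$ run along the shortest great circle arcs from $e_1$ to $(1,1,1)/\sqrt3$ and from there to $e_3$, resting for a while at each of these three points. The tangents of both closed arcs have nonzero second component. While $q$ moves, let $\nu$ be the tangent normalized by $\nu_2=1$. While $q$ rests, move $\nu$ to its next required value within the affine line $\{\nu\cdot q=0,\ \nu_2=1\}$. Start and finish with $\nu=e_2$, and parametrize each stage so that it is constant near its ends. This defines $\nu$ and proves (a).

The equation $q'=-(\nu'\cdot q)\nu/|\nu|^2$ transports the planes $\nu^\perp$ isometrically and preserves their orientation. Its time-one map is therefore a rotation of $e_2^\perp$. By (a) it sends $e_1$ to $e_3$, so it sends $e_3$ to $-e_1$. This proves (b).

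For (c), take $q=(1,-\nu_1,0)/(1+\nu_1^2)^{1/2}$. □

Let $\nu^k(t)$ run through $\nu$ once on $I_k^-$ and once on $I_k^+$, with increasing affine parametrizations. At all other times put $\nu^k=e_2$.

### 3.2 The mechanism

Put $O_k=5\cdot4^{-k}e_1$ and $(e^1,e^2,e^3)=(e_1,e_2,-e_1)$. The *terminals* of level $k$ are

$$X^i_{k,m}=O_k+3\cdot4^{-m}e^i,\qquad i=1,2,3,\quad k\le m\le d_k .$$

They lie on three rays from $O_k$. Consecutive levels share exactly one terminal, namely $X^3_{k,k}=X^1_{k+1,k+1}$. To $X=X^i_{k,m}$ we assign the weight

$$\kappa_X=4^k2^m\quad(i=1,2),\qquad \kappa_X=8\cdot4^k2^m\quad(i=3).$$

The two definitions agree at shared terminals. Every terminal receives one guide for $e_2$.

The terminals are connected by *cells* of three types. Each cell $K$ has a level $k$, an index $m\ge k$, a size $\ell=4^{-m}$, and an open convex *hull* $U_K\subset\mathbb R^3$ containing it. The guide of a terminal belongs to every cell containing that terminal.

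**Gears.** For $k\le m<d_k$, the gear $(k,i,m)$ is a link between $X^i_{k,m}$ and $X^i_{k,m+1}$ for the velocities $e_2$ and $2e_2$. Its index is $m$. Its hull is the $10^{-3}\ell$-neighbourhood of the segment between these terminals.

**Wheels.** A wheel of level and index $k$ is attached to each of $X=X^1_{k,k}$ and $X=X^2_{k,k}$. Its hull is the ball of radius $\ell$ about $X$. In the coordinates $(x-X)/\ell$, put

$$H=(0,\tfrac12),\qquad Z=(-\tfrac1{10},\tfrac12),\qquad Z'=(-\tfrac1{10},\tfrac1{10}).$$

The wheel consists of the closed three-dimensional ball $\mathcal B$ of radius $1/5$ about $Z$, the bars $[0,H]$ and $[Z,Z']$, and the pin $Z'$. We treat $\mathcal B\cap\Pi$ as a disc node. The rigid field $\rho=10\,e_3\times(x-Z)$ on this disc and the velocity $e_2$ at the terminal form a motion.

Let $W^0=1_{\mathcal B}\,\rho$ and $M=\int|W^0|^2$. In the original coordinates set

$$W_X(x)=8^kW^0(4^k(x-X)).$$

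Then $\|W_X\|^2=M$ for every wheel.

**Couplers.** The coupler of level $k$ has index $d_k$. Its hull is the ball of radius $4\ell$ about $O_k$. In the coordinates $(x-O_k)/\ell$, its terminals are $3e^1,3e^2,3e^3$. We add three nodes $Y^i$ with guides for vectors $v^i$, where

$$Y^1=(1,0),\quad Y^2=(0,2),\quad Y^3=(-1,0),\qquad v^1=(1,1),\quad v^2=(0,\varkappa),\quad v^3=(-1,1).$$

The constant $\varkappa>0$ is chosen below, and the guides at $Y^1,Y^3$ point into $\{x_2<0\}$. We join $3e^i$ to $Y^i$ by a link. It relates $v^i$ to the terminal velocity $e_2$ if $i=1,2$, and to $8e_2$ if $i=3$. Finally, a node $P$ near $P_0=(0,1)$, which has no guide, is joined by bars to $Y^1,Y^2,Y^3$.

Let $\vartheta_i(P)>0$ be the barycentric coordinates of $P$ with respect to the $Y^i$. Up to a factor, $\sum\vartheta_i(P)(P-Y^i)=0$ is the only linear relation among the vectors $P-Y^i$. Hence velocities $q_iv^i$ at the nodes $Y^i$ extend to a motion if and only if

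$$\sum_{i=1}^3c_i(P)q_i=0,\qquad c_i(P)=\vartheta_i(P)\,(P-Y^i)\cdot v^i,$$

and the extension is unique.

At $P_0$, the functions $c_1,c_3$ vanish and have the independent gradients $v^1/4$ and $v^3/4$. The function $c_2/\varkappa$ does not depend on $\varkappa$ and equals $-1/2$ at $P_0$. Thus $P\mapsto\varkappa(c_1,c_3)/c_2$ maps a small disc about $P_0$ diffeomorphically onto a neighbourhood of $0$ that is independent of $\varkappa$. Fix $\varkappa$ so small that this neighbourhood contains the curve $\varkappa(\nu_1,\nu_3)$, and let $P$ follow its preimage. The constraint imposed by the coupler at time $t$ is then

$$\nu^k(t)\cdot q=0.\tag{3.4}$$

The nodes $P$ and their bars are the only parts whose position depends on time.

**Ground bars.** Let $\ell_X$ be the smallest size of a cell containing the terminal $X$. Put $\Gamma_X=X+\ell_X\Gamma$, where $\Gamma$ is a fixed set of four affinely independent points in $\{|x|<10^{-4},\ x_3<0\}$. In each cell choose one terminal $X$. Join the points of $\Gamma_X$ to all pins of the cell and to all points of $\Gamma_Y$, for every terminal $Y$ of the cell, including $X$. These *ground bars* lie in $\{x_3<0\}$, apart from their ends at pins.

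The *skeleton* $\mathcal S_K(t)$ is the union of the planar bars and the ground bars of $K$, together with the ball if $K$ is a wheel.

We make the same choices in all cells that are similar to each other, with thin links and short guides. The coordinates above then give the following properties.

1. Up to translation and dilation, there are only finitely many shapes of a cell together with its neighbours. For couplers, the shape also depends smoothly on a parameter in $[0,1]$.
2. Planar bars meet only at common endpoints. The ball of a wheel meets no bars other than its own two planar bars.
3. Two hulls intersect only if the cells share a terminal. Their levels and their indices then differ by at most one. A point lies in at most three hulls.
4. The hulls of level $k$ lie in $\{|x|<10\cdot4^{-k}\}$. There are at most $Ck^2$ cells of level $k$ and at most $Cm$ cells of index $m$.

### 3.3 Velocity fields and stresses

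Let $\alpha_k(t)$ and $\beta_k(t)$, $k\ge k_0$, be smooth functions bounded by $1$, only finitely many of which are nonzero. They will be the amplitudes of the wheels at $X^1_{k,k}$ and $X^2_{k,k}$. We call them *admissible* if

$$q^k=(\alpha_k,\beta_k,\alpha_{k+1})$$

satisfies (3.4) for all $k$ and $t$.

Let $\tilde W^0$ be $\rho$ multiplied by a radial cutoff about $Z$ that passes from $1$ to $0$ between the radii $1/5+\eta_k$ and $1/5+2\eta_k$. Define $\tilde W_X$ from it by the same scaling as $W_X$. This field is smooth and divergence-free, and $\|\tilde W_X-W_X\|\le C\eta_k^{1/2}$.

**Lemma 3.2** *For admissible amplitudes there is a smooth divergence-free field*

$$z=\sum_k\big(\alpha_k\tilde W_{X^1_{k,k}}+\beta_k\tilde W_{X^2_{k,k}}\big)+z^\flat,$$

*supported in the union of the hulls, with the following properties. Here $K$ is any cell, of level $k$ and size $\ell$.*

(i) *$\mathrm Dz=0$ on $\mathcal S_K(t)$. If $K$ is a wheel, this also holds on the $\eta_k\ell$-neighbourhood of its ball.*

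(ii) *On $U_K$ we have $|\nabla^jz|\le C4^k\ell^{-1/2}(\eta_k\ell)^{-j}$ for $j\le2$, and $z=0$ there whenever $q^k(t)=0$.*

(iii) *$\|z^\flat\|\le C\sum_{k\ge k_0}\eta_k^{1/2}$, and $\int\|z^\flat_t\|\,dt\le C\sum_{k\ge k_0}\eta_k^{1/2}\big(1+\int|q^k_t|\,dt\big)$.*

*Proof.* Give the terminal $X=X^i_{k,m}$ the velocity $q_i^k\kappa_Xe_2$. By the choice of the weights and by (3.4), these velocities extend to a motion of the whole mechanism. Form the field (2.5), using similar cutoffs in similar cells. Assign each term to one cell containing its node or bar, and lift it by $L_{\eta_k\ell}$, with the level and size of that cell. For each wheel add its amplitude times

$$\tilde W_X-L_{\eta_k\ell}\big(\tilde W_X|_\Pi\big).\tag{3.5}$$

This defines $z$.

The field $\tilde W_X$ is even in $x_3$ and has no third component. Its restriction to $\Pi$ is divergence-free. Therefore (3.5) and its gradient vanish on $\Pi$, and $\mathrm Dz=0$ on all planar bars.

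Near the ball of a wheel, the lifted term of the disc node cancels the second term of (3.5), and all other lifted terms vanish. So $z$ is rigid on the $\eta_k\ell$-neighbourhood of the ball.

Within $U_K$, all lifted terms are supported in $\{|x_3|\le C\eta_k\ell\}$. They vanish above and below a disc of radius $c\ell$ about each pin. For large $k_0$ they consequently vanish near the ground bars, and so do the fields $\tilde W_X$. This proves (i).

The weights in $K$ are comparable to $4^k\ell^{-1/2}$, and the terms that meet $U_K$ depend linearly on $q^k$. Thus (ii) follows by scaling.

The lifted terms assigned to $K$ are bounded by $C4^k\ell^{-1/2}$ and supported in a set of volume at most $C\eta_k\ell^3$. Their $L^2$-norm is at most $C\eta_k^{1/2}4^k\ell$. Their time derivatives satisfy the same bound with the additional factor $|q^k_t|+\tau_k^{-1}1_{I_k^-\cup I_k^+}$. The sum of $4^k\ell$ over the cells of level $k$ is bounded, which gives (iii). □

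**Lemma 3.3** *There are smooth symmetric tensor fields $G_X$ for the terminals and $G_K$ for the cells such that, with $\Lambda_X=\operatorname{div}G_X$,*

$$
\operatorname{div}G_K=
\begin{cases}
\Lambda_{X^i_{k,m}}-\Lambda_{X^i_{k,m+1}}&\text{for the gear }(k,i,m),\\[2pt]
M^{-1}\bar W_X-\Lambda_X&\text{for the wheel at }X,\\[2pt]
\sum_{i=1}^3\nu_i^k(t)\,\Lambda_{X^i_{k,d_k}}&\text{for the coupler of level }k.
\end{cases}\tag{3.6}
$$

*Here $\bar W_X$ is a mollification of $W_X$ with $\|\bar W_X-\tilde W_X\|\le C\eta_k^{1/2}$. If $K$ has level $k$ and size $\ell$, then $G_K$ is supported in the closed $w_k\ell$-neighbourhood of $\mathcal S_K(t)$, and*

$$\|G_K\|^2\le C16^{-k}w_k^{-2}.\tag{3.7}$$

*For each terminal $X$ of $K$,*

$$|G_X|\le C4^{-k}\ell^{-3/2}w_k^{-2},\qquad |\operatorname{supp}G_X|\le C\ell^3.\tag{3.8}$$

*Proof.* We first construct measures. Let $G_X$ be carried by the four bars from $X$ to $\Gamma_X$, with coefficients such that $\Lambda_X$ equals $\kappa_X^{-1}e_2\delta_X$ plus forces on $\Gamma_X$. These four bars are not part of any skeleton.

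In a gear or a coupler, the terminal forces in (3.6) do no work on any motion of the cell. For a coupler this is (3.4). By virtual work, they are produced by the planar bars up to forces at the pins. The space of motions of a coupler has constant dimension two, so the coefficients can be chosen smoothly in the parameter.

For a wheel we use the coordinates $(x-X)/\ell$. The load $M^{-1}W^0-e_2(\delta_H-\delta_Z)$ annihilates $\rho$, because $\rho(H)=e_2$. By symmetry it also annihilates translations and the rotations about the other two coordinate axes through $Z$. It is therefore balanced, and by Lemma 2.2(i) it is produced by bars inside $\mathcal B$. The two planar bars produce $e_2(\delta_H-\delta_0)$ and $e_2(\delta_{Z'}-\delta_Z)$. The sum of these three loads is $M^{-1}W^0-e_2\delta_0$ plus a force at the pin.

In all three cases we have now obtained (3.6), with $W_X$ in place of $\bar W_X$, up to a load on the pins and the sets $\Gamma_X$. This remaining load is balanced, except that in the wheel case we must also account for the angular momentum of $W_X$. We do so by completing the definition of the wheel as follows.

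*Counterweight.* To each wheel we add a second closed ball $\mathcal B'$, which absorbs the opposite angular momentum. In the coordinates $(x-X)/\ell$, it is the mirror image of $\mathcal B$ under $x_2\mapsto -x_2$, followed by $x_1\mapsto-x_1$. Section 3.3.1 gives the precise definition and the resulting form of $W^0$, for which the load in question is balanced. It is then removed by the ground bars, using Lemma 2.2(i).

Now mollify the stress of $K$ with radius $w_k\ell$. Mollify $G_X$ with the smallest of the radii of the cells containing $X$. These radii are comparable, so Lemma 2.2(iii) corrects the mismatch at $X$ and at the points of $\Gamma_X$ without violating the support condition. This gives (3.6).

The forces in $K$ are of order $4^{-k}\ell^{1/2}$. The stresses are therefore $4^{-k}\ell^{-3/2}$ times rescaled stresses of unit size. Lemma 2.2(ii) and (iii) give (3.7) and (3.8). □

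#### 3.3.1 The complete wheel

A single rotating ball has nonzero angular momentum, and so its inertia is not a balanced load. **From here on, and in the statements of Lemmas 3.2 and 3.3, a wheel consists of two counter-rotating balls.** We now specify this and check that the preceding arguments apply.

In the coordinates $(x-X)/\ell$, keep $\mathcal B$, $\rho$, the bars $[0,H]$, $[Z,Z']$ and the pin $Z'$. The reflected ball just described is moved along the $x_2$-axis to the same side of the terminal as $\mathcal B$. Explicitly, put

$$H_*=(0,\tfrac32),\qquad Z_*=(\tfrac1{10},\tfrac32),\qquad Z_*'=(\tfrac1{10},\tfrac{11}{10}).$$

Let $\mathcal B'$ be the closed ball of radius $1/5$ about $Z_*$, with the rigid field $\rho_*=-10\,e_3\times(x-Z_*)$. Add the bars $[H,H_*]$ and $[Z_*,Z_*']$ and the pin $Z_*'$. On the line $x_1=0$ we have $\rho\cdot e_2=\rho_*\cdot e_2=1$, and on the line $x_1=1/10$ we have $\rho_*\cdot e_2=0$. Hence we again have a motion. The definitions of $W^0$ and $M$ become

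$$W^0=1_{\mathcal B}\,\rho+1_{\mathcal B'}\,\rho_*,\qquad M=\int|W^0|^2 .$$

The field $\tilde W^0$ is obtained by smoothing each of the two terms as before. Each ball has zero linear momentum, and their angular momenta are opposite. Thus $W^0$ is balanced.

The ground bars of a wheel are routed below the balls. Let $\Gamma'$ be a fixed set of four affinely independent points within distance $10^{-4}$ of $(0,\tfrac12,-1)$. Join the points of $\Gamma'$ to each other, to the pins of the wheel and to $\Gamma_X$. These bars replace the ground bars specified earlier for wheels. While $x_3\ge-1/4$, the bar from $Z'_*$ stays in $\{0.9<x_2\le1.1\}$ and all the others stay in $\{x_2<1/4\}$. The balls lie in $\{0.3\le x_2\le0.7\}$ and $\{1.3\le x_2\le 1.7\}$, with $|x_3|\le1/5$. So the ground bars miss both balls.

The hull of a wheel is the ball of radius $2\ell$ about $X$. An adjacent gear has length at least $9\ell/4$, and $d_k\ge k+2$ for large $k_0$. Hence properties 1, 3 and 4 of Section 3.2 remain valid. Property 2 holds with the understanding that each ball meets only the planar bars ending in it.

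The proof of Lemma 3.2 applies to each ball separately. In the proof of Lemma 3.3, the two balanced loads carried inside the balls are

$$M^{-1}1_{\mathcal B}\,\rho-\tfrac12e_2(\delta_H-\delta_Z),\qquad M^{-1}1_{\mathcal B'}\,\rho_*-\tfrac12e_2(\delta_{H_*}-\delta_{Z_*}).$$

The four planar bars produce

$$\tfrac12e_2(\delta_{H_*}-\delta_H),\qquad e_2(\delta_H-\delta_0),\qquad \tfrac12e_2(\delta_{Z'}-\delta_Z),\qquad \tfrac12e_2(\delta_{Z_*'}-\delta_{Z_*}).$$

The sum of these six loads is $M^{-1}W^0-e_2\delta_0$ plus forces at the pins. Both $W^0$ and $\Lambda_X$ are balanced. The remaining load on the pins and on $\Gamma_X$ is therefore balanced, and Lemma 2.2(i), applied with $\Gamma'$, removes it. This completes the proof of Lemma 3.3.

### 3.4 The state and its control

We now construct a state whose viscosity is large along the skeletons. Write

$$\mathcal N(u)=u_t-\operatorname{div}\sigma(\mathrm Du)+(u\cdot\nabla)u .$$

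**Proposition 3.4** *For large $k_0$ there is a weak solution $\bar u$ with $|\bar u|\le1$ and with force $\bar f\in F^{a,b}$, such that the following holds for $\omega=(1+|\mathrm D\bar u|)^{p-2}$. Again $k$ and $\ell$ denote the level and size of $K$.*

(i) *$\omega\le C+C\sum_Kw_k^{-4}\,1_{\{\operatorname{dist}(x,\mathcal S_K(t))\le Cw_k\ell\}}$.*

(ii) *$\omega\ge c\,w_k^{-4}$ if $\operatorname{dist}(x,\mathcal S_K(t))\le w_k\ell$ and $|t-t_*|\le T_{k-1}$.*

(iii) *$\bar u$ and $\bar f$ are smooth away from $(0,t_*)$, and $|\nabla\bar u|\le C(1+|\log|x||)^{80/(p-2)}$.*

(iv) *As $k_0\to\infty$, their supports shrink to $(0,t_*)$ and $\|\bar f\|_{F^{a,b}}\to0$.*

*Proof.* For each cell choose a smooth function $0\le\chi_K\le1$ that equals $1$ within distance $w_k\ell$ of $\mathcal S_K(t)$, vanishes beyond distance $Cw_k\ell$, and satisfies

$$|\partial_t^i\nabla^j\chi_K|\le C_{ij}(w_k\tau_k)^{-i}(w_k\ell)^{-j}.$$

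It is obtained by mollifying an indicator function, since the skeleton moves with speed at most $C\ell/\tau_k$. We take $\chi_K$ independent of $t$ unless $K$ is a coupler. For large $k_0$ its spatial support lies in $U_K$.

Let $\zeta\in C_c^\infty(-2,2)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. For $m\ge k_0$ put

$$A_m(x,t)=\zeta\big(4^{\theta_-m}(t-t_*)\big)\sum_{K\text{ of index }m}w_k^{-4/(p-2)}\chi_K(x,t).$$

For a coupler we have $m=d_k$, and then $16^k\le4^{\theta_+m}$ because $N\theta_+>2$. Since always $k\le m$, we obtain

$$|\partial_t^i\nabla^jA_m|\le m^{C_{ij}}4^{m(j+i\theta_+)},\qquad |\operatorname{supp}A_m|\le Cm\,4^{-(3+\theta_-)m}.\tag{3.9}$$

For even $m$ let $B_m(x)=(\sin x_3,\cos x_3,0)$. For odd $m$ let $B_m$ be a rotated copy of this field whose axis is $\mathbf n=(e_2+e_3)/\sqrt2$ instead of $e_3$. Then $\operatorname{curl}B_m=B_m$ and $|\mathrm DB_m|=1/\sqrt2$. Define

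$$\bar u_m=\mu_m^2\operatorname{curl}\big(A_m\,B_m(x/\mu_m)\big),\qquad \mu_m=m^{-C_0}4^{-m},\qquad \bar u=\sum_{m\ge k_0}\bar u_m .$$

If the constant $C_0$ is large, (3.9) gives

$$\big|\nabla\bar u_m-A_m(\nabla B_m)(x/\mu_m)\big|\le C\big(\mu_m|\nabla A_m|+\mu_m^2|\nabla^2A_m|\big)\le1 .$$

At each point at most two indices contribute, and they are consecutive. The corresponding matrices $\mathrm DB_m$ represent quadratic forms $(e_3\cdot x)(v\cdot x)$ with $v\perp e_3$, and $(\mathbf n\cdot x)(v'\cdot x)$ with $v'\perp\mathbf n$. These two spaces of forms intersect only in $0$. Indeed, a common nonzero element would have $v$ parallel to $\mathbf n$, whereas $\mathbf n\cdot e_3\ne0$. Thus the two contributions cannot cancel, and

$$c\Big(1+\sum_mA_m\Big)\le1+|\mathrm D\bar u|\le1+|\nabla\bar u|\le C\Big(1+\sum_mA_m\Big).$$

This proves (i) and the gradient bound in (iii). It also proves (ii): since $N\theta_-<2$, we have $T_{k-1}\le16^{-k}\le4^{-\theta_-m}$ for $m\le d_k$ and large $k_0$.

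Put $\bar u_{k_0-1}=0$ and $f_m=\mathcal N(\bar u_{m-1}+\bar u_m)-\mathcal N(\bar u_{m-1})$. Only consecutive terms overlap, so

$$\mathcal N\Big(\sum_{m\le m'}\bar u_m\Big)=\sum_{m\le m'}f_m .\tag{3.10}$$

The function $f_m$ is supported in $\operatorname{supp}A_m$. By (3.9) and the polynomial bounds on the derivatives of $\sigma$,

$$|\partial_t^i\nabla^j\bar u_m|\le m^{C_{ij}}4^{m(j-1+i\theta_+)},\qquad |\partial_t^i\nabla^jf_m|\le m^{C_{ij}}4^{m(j+1+i\theta_+)} .$$

Together with the bound on the support, this yields

$$\|\partial_t^i\nabla^jf_m\|_{L^2(\mathbb R^4)}\le m^{C_{ij}}\,4^{m\left(j+i\theta_+-\frac{1+\theta_-}2\right)}.\tag{3.11}$$

Interpolation between integer orders gives

$$\|f_m\|_{F^{a,b}}\le m^C\Big(4^{m\left(a\theta_+-\frac{1+\theta_-}2\right)}+4^{m\left(b-\frac{1+\theta_-}2\right)}\Big).$$

Both exponents are negative by (3.1). Hence $\bar f=\sum f_m$ converges in $F^{a,b}$, and its norm tends to zero as $k_0\to\infty$.

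The series for $\bar u$ and $\bar u_t$ converge uniformly, and $|\bar u|\le1$ for large $k_0$. The series for $\nabla\bar u$ converges in every $L^r(Q)$, $r<\infty$. Passing to the limit in (3.10) shows that $\bar u$ is a weak solution with force $\bar f$. Finally, the supports of $A_m$ shrink to $(0,t_*)$ as $m\to\infty$, which gives the remaining assertions. □

## 4 Differentiability of the control-to-state mapping

### 4.1 The difference quotients

Let $\bar u$ and $\bar f$ be as in Proposition 3.4. By (2.4), $\bar u=S(\bar f)$. Write $\tilde W$ for the smoothed field of the first wheel, the one at $X^1_{k_0,k_0}$. Choose nonnegative smooth functions $\varphi_\pm$ of integral one, supported in the interior of $I^\pm_{k_0-1}$, and set

$$h=\varphi_-(t)\tilde W,\qquad g=M^{-1}\varphi_+(t)\tilde W,\qquad y_\varepsilon=\frac{S(\bar f+\varepsilon h)-\bar u}{\varepsilon}.$$

**Lemma 4.1** *Let $\varepsilon_n=w_n4^{-n}8^{-d_n}$. If $n+1$ is a square and $n$ is sufficiently large, depending on $k_0$, then*

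$$\Big|\int_Qy_{\varepsilon_n}\cdot g\,dx\,dt-(-1)^n\Big|\le Ck_0^{-1/2}.$$

*Proof.* We apply Lemma 2.1 with $T'=t_*+T_{k_0-1}$.

*Step 1: the amplitudes.* All amplitudes start at zero. On $I^-_{k_0-1}$ let $\alpha_{k_0}'=\varphi_-$, so that $\alpha_{k_0}$ reaches the value $1$. Afterwards we use the curves of Lemma 3.1, and we keep every amplitude constant unless a change is prescribed.

* On $I_k^-$, for $k=k_0,\dots,n-1$, the vector $q^k$ follows (a).
* On $I_n^-$ and on $I_n^+$, the vector $q^n$ follows (c).
* On $I_k^+$, for $k=n-1,\dots,k_0$, the vector $q^k$ follows (b) multiplied by $(-1)^{n-1-k}$.

These amplitudes are smooth and admissible. Indeed, outside $I_k^\pm$ the constraint (3.4) only requires $\beta_k=0$. Their total variations are uniformly bounded. We have $q^k\equiv0$ for $k>n$, and on $(0,T')$ we have $q^k(t)=0$ unless $|t-t_*|\le T_{k-1}$.

Since $k_0$ is even, the only nonzero amplitude on $I^+_{k_0-1}$ is $\alpha_{k_0}=(-1)^n$. Let $z$ be the field of Lemma 3.2. Part (iii) of that lemma gives

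$$\Big|\int_{Q'}z\cdot g-(-1)^n\Big|\le C/k_0 .\tag{4.1}$$

By part (ii), $|\nabla z|\le C\eta_n^{-1}4^n8^{d_n}$. Hence $\varepsilon_n|\nabla z|\le C\eta_n^4\le1$.

*Step 2: the stresses.* On $I_k^\pm$ with $k_0\le k<n$ we have $q^k_t=\lambda\nu^k/\tau_k$, with $\lambda$ bounded. Let $G^i$ be the stress of the wheel at $X^i_{k,k}$, let $G_{k,i,m}$ be that of the gear $(k,i,m)$, and let $G^c$ be that of the coupler of level $k$. Put $\hat G=0$ and

$$G=\frac{M\lambda}{\tau_k}\Big(G^c+\sum_{i=1}^3\nu_i^k\Big(G^i+\sum_{m=k}^{d_k-1}G_{k,i,m}\Big)\Big).\tag{4.2}$$

By (3.6) the terminal loads cancel, and

$$\operatorname{div}(G+\hat G)=\sum_{i=1}^3(q_i^k)_t\,\bar W_{X^i_{k,k}}.\tag{4.3}$$

On $I_n^\pm$ the third wheel has to stay at rest. We pass its load down the first gear train of level $n+1$ to the terminal $\hat X=X^1_{n+1,d_{n+1}}$. That is, we use (4.2) with $k=n$ and with $G^3$ replaced by

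$$-\sum_{m=n+1}^{d_{n+1}-1}G_{n+1,1,m},$$

and we put

$$\hat G=-\frac{M\lambda\nu_3^n}{\tau_n}\,G_{\hat X}.$$

Then (4.3) holds again, by Lemma 3.1(c). At all other times let $G=\hat G=0$.

Define $R$ by (2.2). It consists of $z^\flat_t$ and, on the intervals $I_k^\pm$ with $k_0\le k\le n$, of the terms $(q_i^k)_t(\tilde W_X-\bar W_X)$ with $X=X^i_{k,k}$. Therefore

$$\|R\|_{L^1(L^2)}\le C\sum_{k\ge k_0}\eta_k^{1/2}\le C/k_0 .\tag{4.4}$$

*Step 3: the quadratic terms.* Let $K$ have level $k$ and size $\ell$. The field $z$ is nonzero on $U_K$ for a time at most $2T_{k-1}\le C\tau_k$. Recall that $16^k\tau_k=w_k$. Lemma 3.2(ii) gives

$$\int_0^{T'}\!\!\int_{U_K}|\mathrm Dz|^2\le C\tau_k16^k\eta_k^{-2}\le C\eta_k .$$

The $Cw_k\ell$-neighbourhood of the bars of $K$ has volume at most $Cw_k^2\ell^3$. Since $\mathrm Dz=0$ on the bars, the bound on $\nabla^2z$ gives $|\mathrm Dz|\le Cw_k\eta_k^{-2}4^k\ell^{-3/2}$ there. On the $Cw_k\ell$-neighbourhood of the balls of a wheel, $\mathrm Dz=0$. Thus the term belonging to $K$ in Proposition 3.4(i) contributes to $\int\omega|\mathrm Dz|^2$ at most

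$$C\tau_k\cdot w_k^{-4}\cdot w_k^2\ell^3\cdot w_k^2\eta_k^{-4}16^k\ell^{-3}=Cw_k\eta_k^{-4}=C\eta_k .$$

The stress $G_K$ is used only on $I_{k-1}^\pm$ and $I_k^\pm$, with a coefficient bounded by $C/\tau_k$. By Proposition 3.4(ii) and (3.7), it contributes to $\int|G|^2/\omega$ at most

$$C\tau_k^{-1}\cdot w_k^4\cdot16^{-k}w_k^{-2}=Cw_k .$$

The hulls have bounded overlap. Summing over the cells, we find

$$\int_{Q'}\Big(\omega|\mathrm Dz|^2+\frac{|G|^2}\omega\Big)\le C\sum_{k\ge k_0}k^2\eta_k\le C/k_0 .\tag{4.5}$$

*Step 4: the jammed terminal.* Put $\ell=4^{-d_{n+1}}$ and $\Theta=4^n\ell^{-3/2}$. By (3.8), $|\hat G|\le Cw_n^{-3}\Theta$. The support of $\hat G$ has measure at most $C\tau_n\ell^3=Cw_n\Theta^{-2}$. Since $2-p'=(p-2)/(p-1)$,

$$\varepsilon_n^{-\frac{p-2}{p-1}}\int_{Q'}|\hat G|^{p'}\le Cw_n^{-5}(\varepsilon_n\Theta)^{-\frac{p-2}{p-1}}.\tag{4.6}$$

By (3.3), $\varepsilon_n\Theta=w_n8^{d_{n+1}-d_n}\ge w_n8^{\sqrt n}$. As $w_n=n^{-20}$ and $p>2$, the right-hand side of (4.6) tends to zero.

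For large $n$, Lemma 2.1 and (4.4)–(4.6) give $\sup_{t\le T'}\|y_{\varepsilon_n}-z\|\le Ck_0^{-1/2}$. The claim follows from (4.1), because $\|g\|_{L^1(L^2)}\le C$. □

### 4.2 The threshold

We can now prove the main result. Recall that $S$ is the solution mapping of (1.1), with zero initial velocity and under Assumption 1.

**Theorem 4.2** *Let $a\ge1$, $b\ge0$ and $(2a-1)(2b-1)<1$. This includes the spaces $F^s$ with $0\le s<1/\sqrt2$. There is a dense set of controls $f\in F^{a,b}$ for each of which there are $h,g\in C_c^\infty(Q)$ with*

$$
\liminf_{\varepsilon\downarrow0}\int_Q\frac{S(f+\varepsilon h)-S(f)}\varepsilon\cdot g\le-\frac12,\qquad
\limsup_{\varepsilon\downarrow0}\int_Q\frac{S(f+\varepsilon h)-S(f)}\varepsilon\cdot g\ge\frac12 .\tag{4.7}
$$

*Moreover, the following holds.*

(i) *For every $(x_*,t_*)\in Q$ there are controls $\bar f$ satisfying (4.7) that have arbitrarily small norm, are supported arbitrarily close to this point, and are smooth away from it. Their states satisfy $|\bar u|\le1$ and $|\nabla\bar u|\le C(1+|\log|x-x_*||)^{80/(p-2)}$.*

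(ii) *There is a control satisfying (4.7) that belongs to $C_c^\infty((0,T);H^r(\Omega))$ for every $r<1/2$.*

*Proof.* The numbers $n=j^2-1$ take both parities infinitely often. Hence Proposition 3.4 and Lemma 4.1, with $k_0$ large, prove (i).

Translations in time are strongly continuous. So the controls $f_0$ that vanish on some interval $(0,t_0)$ are dense in $F^{a,b}$. Given such an $f_0$, take $t_*<t_0$ and $k_0$ so large that $T'<t_0$. The proof of Lemma 4.1 only uses the equations on $(0,T')$. It therefore applies to $f_0+\bar f$ as well. Since $\bar f$ is arbitrarily small, density follows.

For (ii), repeat the construction with $d_k=k^2$. In the definition of $A_m$, replace the time cutoff by one fixed function in $C_c^\infty(0,T)$ that equals $1$ near $t_*$. Then (3.3), the bounds on the number of cells, and Proposition 3.4(i),(ii) remain valid. Hence so does Lemma 4.1.

For a coupler we now have $16^k=16^{\sqrt m}$. Thus (3.9) and (3.11) hold with $\theta_-=0$ and every $\theta_+>0$, up to constant factors depending on $\theta_+$. Given $i$ and $0\le r<1/2$, choose $\theta_+$ with $r+i\theta_+<1/2$. Then $\sum\partial_t^if_m$ converges in $L^2(0,T;H^r)$, which proves (ii). □

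On the other side of the threshold, no such controls exist near zero.

**Theorem 4.3** *Let $a\ge1$ and $(2a-1)(2b-1)>1$. This includes the spaces $F^s$ with $s>1/\sqrt2$. Then $S$ is of class $C^\infty$ from a neighbourhood of $0$ in $F^{a,b}$ to $C([0,T];C^1(\bar\Omega))$.*

*Proof.* By the trace theorem for anisotropic Sobolev spaces [13, Chapter 4], $F^{a,b}$ embeds into $C([0,T];H^{b(1-1/(2a))}(\Omega))$. The hypothesis says that $b(1-\frac1{2a})>\frac12$. Hence $F^{a,b}$ embeds into $L^\infty(0,T;L^q)$ for some $q>3$. Choose $r<\infty$ with $2/r+3/q<1$.

Let $\mathbb P$ be the Helmholtz projection onto the solenoidal space $L^q_{\rm div}$, and let

$$\mathbb X=\{u\in W^{1,r}(0,T;L^q_{\rm div})\cap L^r(0,T;W^{2,q}\cap W^{1,q}_0):\ u(0)=0\}.$$

By maximal regularity of the Stokes operator [9], the mapping $u\mapsto u_t-\Phi'(0)\mathbb P\Delta u$ is an isomorphism from $\mathbb X$ onto $L^r(0,T;L^q_{\rm div})$. Moreover,

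$$\mathbb X\hookrightarrow C([0,T];B^{2-2/r}_{q,r}(\Omega))\hookrightarrow C([0,T];C^1(\bar\Omega)).$$

The expression $\operatorname{div}\sigma(\mathrm Du)$ is linear in $\nabla^2u$, with coefficients that are smooth functions of $\mathrm Du$. Thus $\mathbb P\mathcal N:\mathbb X\to L^r(0,T;L^q_{\rm div})$ is smooth, and its derivative at $0$ is the isomorphism above. The inverse function theorem provides, for small $f$, a solution $u\in\mathbb X$ with $|u|\le1$ that depends smoothly on $f$. By (2.4) it equals $S(f)$. □

### 4.3 The cost functional and the linearized equation

**Corollary 4.4** *Let $0\le s<1/\sqrt2$, and let $\bar f\in F^s$, $\bar u$ and $h$ be as in Theorem 4.2(i).*

(i) *For all $u_d$ in an open dense subset of $L^2(Q)$, the functional (1.2) has no one-sided derivative at $\bar f$ in the direction $h$.*

(ii) *The linearized equation*

$$y_t-\operatorname{div}\big(\sigma'(\mathrm D\bar u)\mathrm Dy\big)+(\bar u\cdot\nabla)y+(y\cdot\nabla)\bar u+\nabla\pi=h,\qquad y(0)=0,$$

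*tested with smooth divergence-free fields, has two different solutions $y\in L^\infty(0,T;L^2)\cap L^2(0,T;V_2)$ with $\int_Q\omega|\mathrm Dy|^2<\infty$.*

*Proof.* By (2.4), the quotients $y_\varepsilon$ are bounded in $L^2(Q)$. Hence

$$\frac{J(\bar f+\varepsilon h)-J(\bar f)}\varepsilon=\int_Q(\bar u-u_d)\cdot y_\varepsilon+\gamma(\bar f,h)_{F^s}+O(\varepsilon).$$

The functions $v\in L^2(Q)$ for which $\int_Qv\cdot y_\varepsilon$ converges form a closed subspace. It does not contain $g$, so its complement is open and dense. This proves (i).

By (2.4) and (4.7), there are two sequences $\varepsilon\downarrow0$ along which $y_\varepsilon$ has different weak limits in the class described in (ii). The viscous term in the equation for $y_\varepsilon$ is $\mathcal A_\varepsilon\mathrm Dy_\varepsilon$, where

$$\mathcal A_\varepsilon=\int_0^1\sigma'(\mathrm D\bar u+\xi\varepsilon\mathrm Dy_\varepsilon)\,d\xi .$$

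Estimate (2.4) gives $\varepsilon\mathrm Dy_\varepsilon\to0$ in $L^p(Q)$. Hence $\mathcal A_\varepsilon\to\mathcal A_0=\sigma'(\mathrm D\bar u)$ in $L^1(Q)$. Since $|\mathcal A_\varepsilon-\mathcal A_0|\le C\omega_\varepsilon$,

$$\int_Q|\mathcal A_\varepsilon-\mathcal A_0||\mathrm Dy_\varepsilon|\le C\|\mathcal A_\varepsilon-\mathcal A_0\|_{L^1}^{1/2}\Big(\int_Q\omega_\varepsilon|\mathrm Dy_\varepsilon|^2\Big)^{1/2}\to0 .$$

The term $\mathcal A_0\mathrm Dy_\varepsilon$ passes to the limit by weak convergence in $L^2(Q,\omega\,dx\,dt)$, and $\varepsilon y_\varepsilon\otimes y_\varepsilon\to0$ in $L^1(Q)$. So both limits solve the linearized equation. □

## 5 Concluding remarks

On the spaces $F^s$ with $0<s<1/\sqrt2$ and for $11/5\le p<4$, the control-to-state mapping is Fréchet differentiable everywhere for planar flow [17, Lemma 3.7]. In three dimensions it fails to be directionally differentiable on a dense set.

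### 5.1 The role of the dimension

The following scaling argument explains the threshold. In dimension $d$, maintaining a strain of order one on a cell of size $\ell$ takes a force with $L^2$-norm of order $\ell^{d/2-1}$. For $d=3$ these norms are summable along a gear train. For $d=2$ they are not even small.

If a three-dimensional cell exists for a time $\ell^\theta$, its force has norm about $\ell^{(1+\theta)/2-b}$ in $L^2(H^b)$ and about $\ell^{(1+\theta)/2-a\theta}$ in $H^a(L^2)$. Both exponents can be made positive exactly when $(2a-1)(2b-1)<1$.

### 5.2 Open cases

We have not treated the endpoint $s=1/\sqrt2$. Theorem 4.3 is local, and it makes no claim about large controls above the threshold, where singularities might form without being forced. We also do not claim that the controls of Theorem 4.2 are optimal for (1.2). The theorem rules out a differential calculus for $S$ on any open subset of $F^s$, $s<1/\sqrt2$, but it does not conflict with necessary conditions obtained by approximation, such as those of [1].
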